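# A PYTHAGOREAN PROOF OF THE DENNIS–SCHNABEL THEOREM ON ITERATED PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A quasi-Newton update can be built by projecting a matrix alternately onto the solutions of a secant equation and onto an affine set of structured matrices. Dennis and Schnabel showed that the limit is a least change update, even when the two sets are disjoint. Their general theorem concerns two nonempty affine subsets of $\mathbb{R}^m$ and a starting point in the first. It says that the iterates converge to the point nearest the start among those points of the first set which are closest to the second.

We prove this theorem in full from the Pythagorean theorem and the existence of cluster points of bounded sequences. A round of two projections lowers the squared distance to every candidate for the limit by the same amount, and this one identity both gives convergence and identifies the limit. We also verify the closed form of the Frobenius norm update directly, and extend the proof to closed affine sets in Hilbert space whose distance is attained.

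## 1. Introduction

Quasi-Newton methods for the problem

$$F(x)=0,\qquad F:\mathbb{R}^n\to\mathbb{R}^n, \tag{1.1}$$

work with an estimate $A$ of the Jacobian matrix. After a step $s\ne0$ has changed $F$ by $y$, one would like the next estimate to lie in

$$Q(y,s)=\{M\in\mathbb{R}^{n\times n}: Ms=y\}. \tag{1.2}$$

Known structure, such as symmetry or sparsity, confines the estimates to an affine set $\mathcal{A}$, which may miss $Q(y,s)$. Given $A\in\mathcal{A}$, the least change update is the solution of

$$\min \|B-A\|_F \quad\text{over the points } B \text{ of } \mathcal{A} \text{ nearest to } Q(y,s). \tag{1.3}$$

Powell [12] obtained his symmetric update by alternating Broyden's update [4] with symmetrization. Dennis and Schnabel [8] proved that such an alternation solves (1.3) for every affine $\mathcal{A}$. Their main result, Theorem 3.1 of their report, sharpens the affine case of a theorem of Cheney and Goldstein [5]. From it they deduce a formula for the update, their Theorem 3.2. We prove both, under the same numbers.

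The contribution is the proof of Theorem 3.1. It works with distances alone. It does not translate the sets to make them meet, determine the shape of the set of nearest points, or study the powers of a linear operator. Its model is an argument of Csiszár [6] for intersecting sets.

Section 2 records two elementary projections, and section 3 proves the two theorems. Section 4 treats Hilbert space and weighted norms, and section 5 compares the proof with earlier ones. No proof depends on a cited result.

Affine sets are always nonempty. We write $\|\cdot\|$ for the Euclidean norm and $\varepsilon_j$ for the $j$th unit vector. Matrices carry the inner product $\langle M,N\rangle=\operatorname{trace}(M^TN)$, whose norm is $\|\cdot\|_F$. The orthogonal projector onto a subspace $S$ is $P_S$.

## 2. Projecting onto affine sets

We begin with the form of the Pythagorean theorem that is used throughout.

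**Lemma 2.1:** Let $C=a+S$, where $S$ is a subspace of $\mathbb{R}^m$, and set $P_Cz=a+P_S(z-a)$. Then $P_Cz\in C$, and

$$\|z-c\|^2=\|z-P_Cz\|^2+\|P_Cz-c\|^2\qquad\text{for all } z\in\mathbb{R}^m,\ c\in C. \tag{2.1}$$

In particular, $P_Cz$ is the unique point of $C$ nearest to $z$.

**Proof:** The vector $z-P_Cz=(I-P_S)(z-a)$ is orthogonal to $S$, and $P_Cz-c$ lies in $S$. ∎

For $C=Q(y,s)$ the projection is Broyden's update. Only Theorem 3.2 requires this fact.

**Theorem 2.2:** Let $s,y\in\mathbb{R}^n$, $s\neq0$, and $M\in\mathbb{R}^{n\times n}$. The Frobenius distance from $M$ to $Q(y,s)$ is $\|y-Ms\|/\|s\|$, and it is attained at $M+(y-Ms)s^T/s^Ts$.

**Proof:** If $(M+E)s=y$, then $\|y-Ms\|=\|Es\|\le\|E\|_F\|s\|$, by the Cauchy–Schwarz inequality applied to each row. The matrix $E=(y-Ms)s^T/s^Ts$ satisfies the constraint and gives equality. ∎

## 3. Identifying the limit of iterated projections

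Let $A_1,A_2$ be affine subsets of $\mathbb{R}^m$, with projections $P_1,P_2$. Let $d$ be the distance between them, and put

$$N_1=\{u\in A_1:\operatorname{dist}(u,A_2)=d\},\qquad N_2=\{v\in A_2:\operatorname{dist}(v,A_1)=d\}.$$

Think of the points of $N_1$ as the candidates for the limit. We will see that applying $P_1P_2$ to a point of $A_1$ subtracts the same number from its squared distance to every candidate. The iteration therefore never changes which candidate is nearest.

Csiszár [6] used this principle to identify the limit of cyclic information projections onto linear families with a common point. To allow disjoint sets, we measure from the two ends of a shortest segment between them in turn.

**Theorem 3.1:** Let $A_1,A_2$ be affine subsets of $\mathbb{R}^m$, possibly disjoint, and let $x\in A_1$. Then $x_i=(P_1P_2)^ix$ converges, and its limit $x_+$ is the unique point of $N_1$ nearest to $x$. Moreover, $P_2x_+$ is the unique point of $N_2$ nearest to $x$.

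The set $N_1$ is nonempty, because the affine set $\{a_1-a_2:a_1\in A_1,\ a_2\in A_2\}$ has a point of least norm. Also, a point of $A_1$ and a point of $A_2$ at distance $d$ are each other's projections, since no two such points are closer. Hence $P_2$ maps $N_1$ onto $N_2$, with inverse $P_1$.

**Lemma:** For $p\in A_1$, set $q=P_2p$, $p'=P_1q$ and $c(p)=\|p-q\|^2+\|q-p'\|^2-2d^2$. Then

$$\|p-u\|^2=\|p'-u\|^2+c(p)\qquad\text{for every } u\in N_1. \tag{3.1}$$

**Proof:** Let $v=P_2u$, so that $u=P_1v$ and $\|u-v\|=d$. Each of the following four equalities is an instance of (2.1):

$$\|p-u\|^2+d^2=\|p-v\|^2=\|p-q\|^2+\|q-v\|^2,$$

$$\|q-v\|^2+d^2=\|q-u\|^2=\|q-p'\|^2+\|p'-u\|^2.$$

Add the two lines and cancel $\|q-v\|^2$. ∎

**Proof of Theorem 3.1:** Summing (3.1) along the iterates gives

$$\|x-u\|^2=\|x_i-u\|^2+\sum_{k<i}c(x_k)\qquad\text{for every } u\in N_1. \tag{3.2}$$

No step between the two sets is shorter than $d$, so $c(x_k)\ge\operatorname{dist}(x_k,A_2)^2-d^2\ge0$. Thus (3.2) shows that $\{x_i\}$ is bounded and that $\sigma=\sum_k c(x_k)$ is finite. In particular, $\operatorname{dist}(x_i,A_2)\to d$.

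Let $z$ be any cluster point of $\{x_i\}$. Then $z\in N_1$, and passing to the limit along a subsequence in (3.2) gives

$$\|x-u\|^2=\|z-u\|^2+\sigma\qquad\text{for every } u\in N_1.$$

Since $\sigma$ does not depend on $u$, the point $z$ is the unique point of $N_1$ nearest to $x$. The bounded sequence therefore has only one cluster point, and it converges to that point, $x_+$.

Finally, for $v\in N_2$, (2.1) gives $\|x-v\|^2=\|x-P_1v\|^2+d^2$, with $P_1v\in N_1$. This is least exactly when $P_1v=x_+$, that is, when $v=P_2x_+$. ∎

With $A_1=\mathcal{A}$ and $A_2=Q(y,s)$, the limit is the solution of (1.3). Its closed form can be checked without following the iterates.

**Theorem 3.2:** Let $s,y\in\mathbb{R}^n$, $s\ne0$. Let $\mathcal{A}$ be an affine subset of $\mathbb{R}^{n\times n}$ with parallel subspace $S$, and let $A\in\mathcal{A}$. Then $P_{\mathcal{A}}(M)=A+P_S(M-A)$ for every $M$. Define

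$$U(w)=P_S\!\left(\frac{ws^T}{s^Ts}\right),\qquad w\in\mathbb{R}^n,$$

and let $\mathcal{P}$ be the $n\times n$ matrix with columns $U(\varepsilon_j)s$, so that $\mathcal{P}w=U(w)s$ by linearity. If $v$ is any solution of

$$\min_{v\in\mathbb{R}^n}\|\mathcal{P}v-(y-As)\|, \tag{3.3}$$

then $A_+=A+U(v)$ is the unique solution of (1.3), and $A_+=\lim_i(P_{\mathcal{A}}P_{Q(y,s)})^iA$. If the minimum in (3.3) is zero, then $A_+\in\mathcal{A}\cap Q(y,s)$.

**Proof:** The formula for $P_{\mathcal{A}}$ is Lemma 2.1. For $E\in S$ we have $\langle U(w),E\rangle=w^TEs/s^Ts$. Hence

$$E\in S \text{ is orthogonal to the range of } U \iff Es=0. \tag{3.4}$$

Every member of $\mathcal{A}$ can therefore be written as $A+U(w)+E$ with $Es=0$. It follows that

$$\{Bs:B\in\mathcal{A}\}=As+\operatorname{range}\mathcal{P}.$$

By (3.3), $A_+s=As+\mathcal{P}v$ is the unique point of this affine set nearest to $y$. By Theorem 2.2, the points of $\mathcal{A}$ nearest to $Q(y,s)$ are then exactly the $B\in\mathcal{A}$ with $Bs=A_+s$. For such $B$, (3.4) makes $B-A_+$ orthogonal to $U(v)=A_+-A$, so

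$$\|B-A\|_F^2=\|A_+-A\|_F^2+\|B-A_+\|_F^2.$$

Thus $A_+$ is the unique solution of (1.3), and by Theorem 3.1 it is the limit of the iterates. A zero minimum in (3.3) says that $A_+s=y$. ∎

## 4. Extending the proof to other spaces and norms

The proof of Theorem 3.1 needed finite dimension, beyond the closedness of the sets, only to attain $d$ and to supply a cluster point. One more use of (2.1) removes the second need. The result is known [1, Theorem 4.1]. Moving two indices toward each other, as below, is the device of von Neumann's proof for subspaces [11]; see also the geometric proof of Kopecká and Reich [10].

**Corollary 4.1:** Let $A_1,A_2$ be closed affine subsets of a real Hilbert space, and suppose that the distance between them is attained. Then for $x\in A_1$ the conclusions of Theorem 3.1 hold, with convergence in norm.

**Proof:** Identity (2.1) holds for closed affine sets, so (3.2) holds and $\sigma<\infty$ as before. It suffices to show that $\{x_i\}$ is a Cauchy sequence, since the rest of the proof then applies to its limit.

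Write $z_{2i}=x_i$, $z_{2i+1}=P_2x_i$ and $e_k=\|z_k-z_{k+1}\|^2-d^2\ge0$. Then $\sum_k e_k=\sigma$. If $j-k$ is even and positive, two uses of (2.1) give

$$\|z_k-z_j\|^2+\|z_j-z_{j-1}\|^2=\|z_k-z_{j-1}\|^2=\|z_k-z_{k+1}\|^2+\|z_{k+1}-z_{j-1}\|^2.$$

Hence $\|z_k-z_j\|^2\le e_k+\|z_{k+1}-z_{j-1}\|^2$. Repeating until the indices meet, we obtain $\|z_k-z_j\|^2\le\sum_{l\ge k}e_l$, which tends to zero as $k\to\infty$. ∎

Weighted norms require only a change of variables. For nonsingular $W_1,W_2$, the map $M\mapsto W_1MW_2$ is an isometry from the norm $\|W_1MW_2\|_F$ to the Frobenius norm. It carries affine sets to affine sets, and $Q(y,s)$ onto $Q(W_1y,W_2^{-1}s)$. Theorems 3.1 and 3.2 then apply to the transformed data.

## 5. Comparison with earlier proofs

The earlier proofs of Theorem 3.1 known to us follow three routes. Each describes the set $N_1$ and treats convergence as a separate matter.

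The first route reduces the problem to subspaces. Dennis and Schnabel [8] show that $N_1$ and $N_2$ are parallel affine sets and translate everything to the origin. They then split off the common subspace and use the fact that the powers of the remaining operator vanish. The last two steps amount to von Neumann's theorem [11], which must be proved or quoted.

The second route treats the iteration as gradient descent for a linear least squares problem. Thao [13] describes $N_1$ by normal equations, and obtains convergence from theorems on the Landweber or Krasnoselskii–Mann iteration. In $\mathbb{R}^m$ one can diagonalize a symmetric operator instead. This also gives a linear rate of convergence, which our argument does not.

The third route starts from convex sets. Convergence to some point of $N_1$ follows from [5], or from a telescoping sum of inequalities such as the one Braun, Pokutta and Weismantel [3] give for compact convex sets. Csiszár and Tusnády [7] use related inequalities for alternating minimization. To identify the limit, one must also show that $N_1$ is affine and apply a result on Fejér monotone sequences relative to affine sets [2, Chapter 5].

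The proof in section 3 is closest to the third route and to Csiszár's treatment of intersecting sets [6]. It gains by keeping the telescoping sum as an equality whose terms do not involve $u$. The limit is then identified by the same line that proves it unique, and all that has to be known about $N_1$ is that it is nonempty and paired with $N_2$. We have not found this proof for disjoint sets in the literature.

For Theorem 3.2 we claim no new method. Our proof is the classical minimum norm argument of linear least squares, and it replaces the induction and the separate uniqueness calculation of [8]. Griewank [9] published a short proof of a Dennis–Schnabel theorem in 1982. We have not been able to consult it, and our proof of Theorem 3.2 may coincide with his.
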